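\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\At}{A^{(r)}_{\theta}}
\newcommand{\uA}{\underline{A}}
\newcommand{\uN}{\underline{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}

\title{Power up, but How Far?\\ The Variable Power Operator up to the Typical Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variable power operator weights each pair of nodes by its graph distance, up to an order $r$. In a sparse stochastic block model of mean degree $\xi_1$, its informative eigenvalues are known to separate from the rest when $r=c\log n$ and $c\log\xi_1<1/4$. We determine its outlying spectrum in the whole range $c\log\xi_1<1$, for arbitrary weights and any fixed number of communities. The known separation persists up to $c\log\xi_1=2/3$, and this constant is sharp. Beyond it, new outliers appear, indexed by the monomials in the informative eigenvalues. For two communities and nonnegative weights, we find the exact point at which they push the community eigenvector out of the leading two. We also give explicit signed weights that cancel all of them and restore separation for every $c\log\xi_1<1$.
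\end{abstract}

\section{Introduction}

A graph convolutional network mixes node features through an operator built from the graph \cite{KW}. On sparse graphs, the leading eigenvectors of the usual operators reflect local irregularities more than global structure. Building on graph powering \cite{ABRS}, Jin, Chang, Zhu and Sojoudi \cite{JCZS} proposed the \emph{variable power operator}
\[
\At=\sum_{k=0}^r\theta_kA^{[k]},
\]
where $A^{[k]}$ is the $0/1$ matrix that marks the pairs of nodes at distance exactly $k$. Constant weights give the powered graph, and a single nonzero weight gives a distance matrix. This paper asks how large the order $r$ can be, and what the weights can achieve when it is large.

\subsection{Why Stop at One Quarter?}

We study the question in the following model.

\begin{definition}[Stochastic block model]\label{def:sbm}
Fix a positive probability vector $\pi$ on $[q]$ and a symmetric nonnegative $q\times q$ matrix $Q$, some power of which has positive entries. Assume that $\sum_bQ_{ab}\pi_b=\xi_1>1$ for all $a$. The nodes $u\in[n]$ have labels $\sigma_u\in[q]$, and the number with label $a$ is within $\sqrt n\log n$ of $\pi_an$. Given the labels, each pair $uv$ is an edge independently with probability $p_{uv}=Q_{\sigma_u\sigma_v}/n$.
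\end{definition}

This covers even partitions and, with high probability (w.h.p.), independent labels. Write
\[
Q_{ab}=\sum_{i=1}^q\xi_if_i(a)f_i(b),\qquad \xi_1>|\xi_2|\ge\dots\ge|\xi_q|,
\]
where $f_1\equiv1,f_2,\dots,f_q$ are orthonormal in $L^2(\pi)$. Let $s\geq1$ be the number of \emph{informative} eigenvalues, those with $\xi_i^2>\xi_1$. In the symmetric two-community model, $\xi_1=\frac12(a_{\rm intra}+a_{\rm inter})$ and $\xi_2=\frac12(a_{\rm intra}-a_{\rm inter})$, and $\nu_u=f_2(\sigma_u)=\pm1$ is the community vector. Throughout, ``leading'' refers to absolute value.

The main theorem of \cite{JCZS} concerns two communities with $\xi_2^2>\xi_1$, and $r=c\log n$ with $c\log\xi_1<1/4$. It asserts that two eigenvalues grow like $\xi_1^r$ and $\xi_2^r$, that their eigenvectors recover the communities, and that all others are at most $\|\theta\|_1n^\epsilon\xi_1^{r/2}O(\log n)$. The proof replaces distances by counts of self-avoiding paths. The constant $1/4$ ensures that every ball of radius $r$ contains at most one cycle, which makes this replacement possible.

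Typical distances, however, correspond to $c\log\xi_1=1$. The remaining orders are of interest because the ratio of signal to bulk, $(\xi_2^2/\xi_1)^{r/2}$, grows with $r$. This ratio determines how large a perturbation of the operator its eigenvectors can withstand.

\subsection{If Not Two Outliers, Then What?}

A pair joined by several short paths is counted only once by a distance. We call this effect \emph{saturation}. It is negligible for small $r$, but for large $r$ it creates eigenvalues of its own, on the following scales. We use the multi-index notation $|\alpha|=\sum_i\alpha_i$, $\alpha!=\prod_i\alpha_i!$ and $\xi^\alpha=\prod_i\xi_i^{\alpha_i}$. For vectors $w_1,\dots,w_s$, the product $w^\alpha$ is taken entrywise.

\begin{definition}[Outlier scales]
Fix $\delta\in(0,1)$, and let $M=\lceil1/\delta\rceil$ and $\cI=\{\alpha\in\mathbb Z_{\ge0}^s:1\le|\alpha|\le M\}$. The weight polynomial is $\vartheta(z)=\sum_{k=0}^r\theta_kz^k$. For $\alpha\in\cI$, set
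\[
\omega_\alpha=\Big(-\frac1n\Big)^{|\alpha|-1}\vartheta(\xi^\alpha),\qquad
b_\alpha=\frac{1-1/\xi^{\alpha}}{\alpha!\,\prod_i(1-1/\xi_i)^{\alpha_i}}>0 .
\]
\end{definition}

For $|\alpha|=1$ the scales are $\vartheta(\xi_1),\dots,\vartheta(\xi_s)$, and $b_\alpha=1$. All proofs are in the Appendix.

\begin{theorem}[Outlying spectrum of the variable power operator]\label{thm:main}
Consider the model of Definition~\ref{def:sbm} and fix $\delta\in(0,1)$. There are a constant $C$ and random vectors $w_1,\dots,w_s\in\R^n$ such that the following holds w.h.p., simultaneously for all $r$ with $\xi_1^r\le n^{1-\delta}$ and all $\theta\in\R^{r+1}$. Put
\[
\eta=(\log n)^C\sum_{k=0}^r|\theta_k|\,\xi_1^{k/2}.
\]
\begin{enumerate}
\item[\textbf{(i)}] In operator norm,
\[
\Big\|\At-\frac1n\sum_{\alpha\in\cI}b_\alpha\,\omega_\alpha\,w^\alpha(w^\alpha)^\top\Big\|\le\eta .
\]
\item[\textbf{(ii)}] Pad the list $(\omega_\alpha)_{\alpha\in\cI}$ with zeros and sort it as $\omega_{(1)}\ge\dots\ge\omega_{(n)}$. For every $l$, the $l$-th largest eigenvalue of $\At$ is within $\eta$ of $t_l\,\omega_{(l)}$ for some $t_l\in[1/C,C]$.
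\item[\textbf{(iii)}] Suppose that $|\omega_\alpha|\le\eta$ for all $\alpha\in\cI$ with $|\alpha|\ge2$. This holds for every $\theta$ if $\xi_1^r\le n^{2/3}$. Then all but the $s$ leading eigenvalues are $O(\eta)$. If moreover $\eta=o(\min_{i\le s}|\vartheta(\xi_i)|)$, the $s$ leading eigenvalues are, in some order,
\[
(1+o(1))\,\frac{\vartheta(\xi_i)}{1-\xi_1/\xi_i^2},\qquad i\le s,
\]
and the projection of $(f_i(\sigma_u)/\sqrt n)_{u\in[n]}$ on the span of their eigenvectors has squared length $1-\xi_1/\xi_i^2+o(1)$.
\end{enumerate}
\end{theorem}

Part (iii) replaces $1/4$ by $2/3$ in the theorem of \cite{JCZS}, and the factor $n^\epsilon$ by a power of $\log n$. It also corrects the dependence on the weights. The scale is $\vartheta(\xi_i)$, whereas \cite{JCZS} states $\|\theta\|_1\xi_i^r$, which for constant weights is too large by a factor of order $r$. Parts (i) and (ii) describe what happens after $2/3$. We use them in Section~\ref{sec:sat} to show that this constant is sharp, and in Section~\ref{sec:signed} to design weights that go past it.

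The intuition is as follows. The number of paths of length at most $k$ from $u$ to $v$ resembles a Poisson variable whose mean $\Lambda_k(u,v)$ is a matrix of rank $s$. The indicator that such a path exists should then resemble $1-e^{-\Lambda_k(u,v)}$, and the Taylor terms of this function are the terms in (i). The work lies in proving the approximation in operator norm, down to the scale $\xi_1^{k/2}$, when balls contain polynomially many cycles.

\subsection{Related Works}

\textbf{Powered graphs and distance matrices.} Massouli\'e \cite{Mas} proved spectral separation for the matrix of self-avoiding path counts. The closest results to ours transfer it to distances. Abbe, Boix-Adser\`a, Ralli and Sandon \cite{ABRS} treat the powered graph and the distance matrix for two communities and $c\log\xi_1<1/4$. Stephan and Massouli\'e \cite{SM} treat the distance matrix for several communities and $c\log\xi_1<1/12$. Both bound the bulk by $\xi_1^{r/2}(\log n)^{O(1)}$. Abbe and Ralli \cite{AR} give an Alon--Boppana bound for powered graphs, and \cite{SM,AR} also study adversarial perturbations. We know of no earlier separation theorem for these matrices beyond $1/4$, and of no earlier description of the additional outliers.

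\textbf{Distances and recovery.} For a single pair of nodes, the law of the distance is known to involve the exponential of a product of branching process limits \cite{EHH}. That is the origin of the intuition above. Clustering by the matrix of graph distances was proposed in \cite{BB}. Recovery down to the threshold $\xi_2^2=\xi_1$ is possible with other operators \cite{BLM,DM}, and robust algorithms are given in \cite{DDNS,HHMRS}. Our results concern the spectrum of $\At$ and do not aim to improve on those algorithms.

\textbf{Techniques.} We borrow the expansion of a path into centered edges from \cite{Mas}, and the encoding of paths in trace moments from \cite{FK,Mas,BLM}. Kesten--Stigum martingales \cite{KS} and randomized rounding are used as in \cite{BLM,SM}. Comparing one factor of a trace with the earlier and the later factors is an idea from norm bounds for graph matrices \cite{AMP,JPRTX}. The new steps are a recursion for the factorial powers of the path count, equation \eqref{eq:rec}, and the inequality for unions of short paths that controls it, Lemma~\ref{lem:two}.

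\section{Saturation: Limits of Nonnegative Weights}\label{sec:sat}

\textbf{A cascade of outliers.} The first new scale is $-\xi_1^{2r}/n$. It overtakes the bulk when $\xi_1^r$ passes $n^{2/3}$, and it later overtakes the community eigenvalue $\xi_2^r$. The scales $\xi_1^{3r}/n^2$, $-\xi_1^{4r}/n^3,\dots$ follow in turn. The next statement covers both the powered graph and the distance matrix.

\begin{proposition}\label{prop:sat}
Consider two symmetric communities with $a_{\rm intra}>a_{\rm inter}>0$ and $\xi_2^2>\xi_1$. Let $r=(c+o(1))\log n$ with $0<c\log\xi_1<1$. Let $\theta_k\in[0,1]$, with $\theta_r$ bounded away from zero. Let $\phi_1,\phi_2,\dots$ be orthonormal eigenvectors of $\At$, ordered by decreasing absolute eigenvalue.
\begin{enumerate}
\item[\textbf{(i)}] If $c\log\xi_1>2/3$, then w.h.p.\ the smallest eigenvalue is $-\Theta(\xi_1^{2r}/n)$, and for some $\epsilon>0$ at least three eigenvalues exceed $n^\epsilon\xi_1^{r/2}$ in absolute value.
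\item[\textbf{(ii)}] Suppose that $\tau=(1-c\log\xi_2)/(1-c\log\xi_1)$ is not an integer, and let $J=\lfloor\tau\rfloor\ge1$. Then, in probability,
\[
\frac{|\langle\phi_{J+1},\nu\rangle|}{\sqrt n}\to\rho:=\sqrt{1-\xi_1/\xi_2^2},
\qquad
\frac1n\sum_u\nu_u\,h\big(\sqrt n\phi_1(u),\dots,\sqrt n\phi_J(u)\big)\to0
\]
for every bounded continuous $h:\R^J\to\R$.
\end{enumerate}
\end{proposition}

\textbf{A second threshold.} We have $\tau<2$ exactly when
\[
c<\frac1{\log(\xi_1^2/\xi_2)} .
\]
Below this value the second leading eigenvector finds the communities. Above it, the embedding by the two leading eigenvectors is asymptotically independent of them, in the sense of (ii). For $a_{\rm intra}=7$ and $a_{\rm inter}=1$, the change occurs at $c\log\xi_1\approx0.83$.

\textbf{Rounding.} A unit vector $\phi$ with $|\langle\phi,\nu\rangle|/\sqrt n\to\rho$ yields weak recovery. Give node $u$ an independent random sign whose mean is $\rho\sqrt n\phi(u)$ clipped to $[-1,1]$. Clipping changes a number $y$ by at most $y^2/4$, so the signs have correlation at least $3\rho^2/4-o(1)$ with $\nu$ or $-\nu$. For two communities, Theorem~\ref{thm:main}(iii) also supplies such a vector: the unit vector in the span of the two leading eigenvectors that is orthogonal to the all-ones vector.

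\section{From Nonnegative to Signed Weights}\label{sec:signed}

\textbf{Filtering the outliers.} Each outlier depends on the weights through one value of the polynomial $\vartheta$. It can therefore be removed by placing a root of $\vartheta$ at that point. The powered graph and the distance matrix do not have this freedom.

\begin{proposition}\label{prop:signed}
Consider the model of Definition~\ref{def:sbm} and fix $\delta\in(0,1)$. Let $D=|\cI|-s$, and define the weights by
\[
\vartheta(z)=z^{r-D}\prod_{\alpha\in\cI,\ |\alpha|\ge2}(z-\xi^\alpha).
\]
There is a constant $C'$ such that, for $C'\log\log n\le r\le(1-\delta)\log_{\xi_1}n$, all conclusions of Theorem~\ref{thm:main}(iii) hold w.h.p. The $s$ leading eigenvalues have absolute values $\Theta(|\xi_i|^r)$, and all others are at most $\xi_1^{r/2}(\log n)^{O(1)}$ in absolute value.
\end{proposition}

These weights are bounded and are supported on the last $D+1$ distances. They require knowledge of $\xi_1,\dots,\xi_s$. The constant $1$ in the range $c\log\xi_1<1$ cannot be raised. Indeed, bounded weights give $\|\At\|=O(n)$, so no eigenvalue has order $\xi_1^r$ when $c\log\xi_1>1$.

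\section{Conclusion}

Below the typical distance, the variable power operator is an explicit matrix of bounded rank plus an error on the scale of the bulk. Spectral separation holds for all nondegenerate weights up to two thirds of that distance, and for suitable signed weights up to any fraction below one. We have not determined the best power of $\log n$ in the error, and we have not treated the boundary case $c\log\xi_1=1$.

\appendix

\section{Proof of Proposition~\ref{prop:sat}}

We use Theorem~\ref{thm:main} and the limit law of the vectors $w_i$ in Lemma~\ref{lem:limit} below. Let $\kappa=c\log\xi_1$ and fix $0<\delta<1-\kappa$. The assumptions on $\theta$ give $\vartheta(z)=\Theta(z^r)$ for each fixed $z>1$. Hence $\omega_{(i,j)}$ has sign $(-1)^{i+j-1}$, and
\begin{equation}\label{eq:scales}
|\omega_{(i,j)}|=\Theta\big(\xi_1^{ir}\xi_2^{jr}n^{1-i-j}\big)=n^{1-(1-\kappa)(i+j\tau)+o(1)},\qquad \eta=n^{\kappa/2+o(1)}.
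\end{equation}
Since $\xi_2^2>\xi_1$, both $\omega_{(1,0)}$ and $\omega_{(0,1)}$ exceed $\eta$ by a positive power of $n$.

(i) The most negative scale is $-\Theta(\xi_1^{2r}/n)$. Its absolute value divided by $\eta$ is $n^{3\kappa/2-1+o(1)}$. Both claims follow from Theorem~\ref{thm:main}(ii).

(ii) We have $J<\tau<1/(1-\kappa)<M$. Put $\alpha_l=(l,0)$ for $l\le J$ and $\alpha_{J+1}=(0,1)$. Let $v_l=w^{\alpha_l}/\sqrt n$ and $c_l=b_{\alpha_l}\omega_{\alpha_l}$. By \eqref{eq:scales}, these are the $J+1$ leading scales, in order, and each dominates all later ones and $\eta$ by a power of $n$. So for $l\le J+1$, Theorem~\ref{thm:main} gives
\[
\At=\sum_{j\le l}c_jv_jv_j^\top+Y_l,\qquad\|Y_l\|=o(|c_l|),
\]
and the eigenvalue $\lambda_l$ of $\phi_l$ satisfies $|\lambda_l|=\Theta(|c_l|)$.

By Lemma~\ref{lem:limit}, the Gram matrix of $v_1,\dots,v_{J+1}$ has a positive definite limit. Let $e_1,\dots,e_{J+1}$ be their Gram--Schmidt orthonormalization, and let $\Pi_l$ project on the span of the first $l$. Then $\lambda_l(I-\Pi_l)\phi_l=(I-\Pi_l)Y_l\phi_l$, so $\phi_l$ is within $o(1)$ of that span. As the $\phi_l$ are orthonormal, induction on $l$ gives $\phi_l=\pm e_l+o(1)$.

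In the tree of Lemma~\ref{lem:limit}, flipping all labels preserves the law, fixes $W_1$, and negates $W_2$ and the root label. Thus $\E[W_1^iW_2]=0$, and $W_1$ is independent of the root label. The first fact gives $e_{J+1}=w_2/\|w_2\|+o(1)$. The first limit follows, since $\langle w_2,\nu\rangle/n\to1$ and $\|w_2\|^2/n\to\rho^{-2}$.

For $l\le J$, the vector $\sqrt n\,e_l$ is an entrywise polynomial in $w_1$ whose coefficients converge in probability. So the empirical law of $(\nu_u,\sqrt ne_1(u),\dots,\sqrt ne_J(u))$ converges to a law whose first coordinate is a uniform sign independent of the others. Changing each $e_l$ by $o(1)$ in norm does not affect this limit, and there are only $2^J$ choices of signs. This proves the second limit.\qed

\section{Proof of Proposition~\ref{prop:signed}}

By construction, $\omega_\alpha=0$ for $|\alpha|\ge2$. For these $\alpha$ we have $|\xi^\alpha|>\xi_1^{|\alpha|/2}\ge\xi_1$, so no $\xi_i$ with $i\le s$ is a root of $\vartheta$. Hence $|\vartheta(\xi_i)|=\Theta(|\xi_i|^r)$. The weights are bounded, so $\eta=O(\xi_1^{r/2}\log^Cn)$. Since $\xi_s^2>\xi_1$, this is $o(|\xi_s|^r)$ when $r\ge C'\log\log n$ and $C'$ is large. Theorem~\ref{thm:main}(iii) applies.\qed

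\section{Proof of Theorem~\ref{thm:main}}

\textbf{Notation.} We condition on the labels and take $n$ large. Put $d=\xi_1$, $R=\lfloor(1-\delta)\log_dn\rfloor$ and $C_0=\max_{a,b}Q_{ab}>1$, and write $f_i(u)$ for $f_i(\sigma_u)$. Constants may depend on $\pi$, $Q$ and $\delta$. The notation $X\lesssim Y$ means $X\le(\log n)^{O(1)}Y$. The largest expected degree $\hat d$ is at most $d(1+O(n^{-1/2}\log n))$, so
\begin{equation}\label{eq:dhat}
\hat d^{\,j}\le2d^j\qquad\text{for }0\le j\le\log^3n .
\end{equation}

A \emph{path} is an oriented self-avoiding path in the complete graph on $[n]$, and $|P|$ is its number of edges. Let $A_e$ indicate that the edge $e$ is present. For a graph $H$, let $A_H$, $p_H$ and $\uA_H$ be the products over its edges of $A_e$, $p_e$ and $A_e-p_e$. We use two elementary facts repeatedly:
\begin{itemize}
\item The variables $\uA_H$ are orthogonal for distinct edge sets, and $\E\uA_H^2\le p_H$.
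\item For integers $a,b\ge0$ with $a+b\ge1$, we have $|\E A_e^a(A_e-p_e)^b|\le p_e$. The expectation vanishes if $(a,b)=(0,1)$.
\end{itemize}

\textbf{The vectors.} For $i\le q$ and $0\le t\le R$, let
\[
y_{i,t}(u)=\sum_{P\text{ from }u,\ |P|=t}\uA_P\,f_i(\text{end of }P),
\qquad\text{and set}\qquad
w_i=\sum_{t=0}^R\xi_i^{-t}y_{i,t}\quad(i\le s).
\]
To describe their limit, take the random tree whose root $o$ has a label drawn from $\pi$, and in which a vertex of label $a$ has independent Poisson$(Q_{ab}\pi_b)$ numbers of children of each label $b$. Let $W_i^{(L)}$ be $\xi_i^{-L}$ times the sum of $f_i$ over generation $L$.

\begin{lemma}\label{lem:limit}
For $i\le s$, the variables $W_i^{(L)}$ converge in $L^2$ to a limit $W_i$ with finite moments of all orders. Moreover:
\begin{enumerate}
\item[(a)] For each even $m$, $\E\frac1n\sum_uw_i(u)^m=O(1)$.
\item[(b)] The empirical law of $(\sigma_u,w_1(u),\dots,w_s(u))$ converges in probability to the law of $(\sigma_o,W_1,\dots,W_s)$, weakly and with all mixed moments.
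\item[(c)] $\E[W_i\mid\sigma_o]=f_i(\sigma_o)$ and $\E W_iW_j=\mathbf 1_{i=j}/(1-d/\xi_i^2)$. The matrix $(\E W^{\alpha+\beta})_{\alpha,\beta\in\cI}$ is positive definite.
\end{enumerate}
\end{lemma}

\textbf{Path counts.} For $1\le k\le R$ and $u\ne v$, let $\cP_k(u,v)$ be the set of paths from $u$ to $v$ with at most $k$ edges. Let $\cP_k(u,u)$ be empty. Define the symmetric matrices
\[
N_k(u,v)=\sum_{P\in\cP_k(u,v)}A_P,\qquad
\uN_k(u,v)=\sum_{P\in\cP_k(u,v)}\uA_P,\qquad
\Lambda_k=\frac1n\sum_{i\le s}\frac{\xi_i^k}{1-1/\xi_i}\,w_iw_i^\top,
\]
\[
Z_{k,m}(u,v)=\sum_{\substack{P_0,\dots,P_m\in\cP_k(u,v)\\ \text{distinct}}}\uA_{P_0}A_{P_1}\cdots A_{P_m}\qquad(m\ge0).
\]
The paths in the last sum may overlap. We need three estimates, whose proofs are deferred together with that of Lemma~\ref{lem:limit}.

\begin{lemma}\label{lem:frob}
The matrix $\Delta_k=N_k-\uN_k-\Lambda_k$ satisfies $\E\|\Delta_k\|_F^2\lesssim d^k$ for $1\le k\le R$, where $\|\cdot\|_F$ is the Frobenius norm.
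\end{lemma}

\begin{lemma}\label{lem:few}
W.h.p., every entry of $N_R$ is less than $K=2^{\lceil3/\delta\rceil}$.
\end{lemma}

\begin{lemma}\label{lem:trace}
For each fixed $m\ge0$, w.h.p.\ $\|Z_{k,m}\|\lesssim d^{k/2}$ for all $1\le k\le R$.
\end{lemma}

By these lemmas and Markov's inequality, the following hold together w.h.p., for all $1\le k\le R$, $m\le K$, $i\le s$ and $|\alpha|\le K$:
\[
\max_{u,v}N_k(u,v)<K,\quad\|\Delta_k\|_F+\|Z_{k,m}\|\lesssim d^{k/2},\quad\|w_i\|_\infty\le n^{\delta/4},\quad\|w^\alpha\|^2=O(n).
\]
We work on this event, which does not involve $r$ or $\theta$.

\textbf{Proof of (i).} Fix $1\le k\le R$. Let $\circ$ denote the entrywise product, and let $F_m$ be the entrywise falling factorial $N_k(N_k-1)\cdots(N_k-m+1)$, with $F_0$ the all-ones matrix. Thus $F_m(u,v)$ is the sum of $A_{P_1}\cdots A_{P_m}$ over distinct $P_1,\dots,P_m\in\cP_k(u,v)$.

Multiply this sum by $\uN_k(u,v)=\sum_{P_0}\uA_{P_0}$. The terms where $P_0$ differs from all the $P_j$ give $Z_{k,m}(u,v)$. In the other terms, use $A_P\uA_P=A_P\prod_{e\in P}(1-p_e)=A_P(1+O(k/n))$. For $m<K$, we get
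\[
\uN_k\circ F_m=Z_{k,m}+mF_m+D_m,
\]
where the entries of $D_m$ are $O(k/n)$, so that $\|D_m\|=O(k)$. Since $F_{m+1}=N_k\circ F_m-mF_m$, it follows that
\begin{equation}\label{eq:rec}
F_{m+1}=\Lambda_k\circ F_m+\Delta_k\circ F_m+Z_{k,m}+D_m .
\end{equation}
Here $\|\Delta_k\circ F_m\|\le K^m\|\Delta_k\|_F$, so the last three terms have norm $\lesssim d^{k/2}$. For any matrix $X$ we have $(ww^\top)\circ X=\operatorname{diag}(w)X\operatorname{diag}(w)$, and therefore
\[
\|\Lambda_k\circ X\|\le O(d^kn^{-1}n^{\delta/2})\,\|X\|\le\|X\| .
\]
Induction in \eqref{eq:rec} now gives $\|F_m-\Lambda_k^{\circ m}\|\lesssim d^{k/2}$ for $m\le K$.

Let $B_k$ be the $0/1$ matrix of pairs at distance at most $k$. Distinct nodes form such a pair exactly when $N_k(u,v)\ge1$. By inclusion--exclusion,
\[
B_k=I+\sum_{m=1}^K\frac{(-1)^{m-1}}{m!}F_m .
\]
The multinomial theorem gives $\|\Lambda_k^{\circ m}\|=O(n(d^k/n)^m)$, which is $O(1)$ for $M<m\le K$. Hence $\|B_k-T_k\|\lesssim d^{k/2}$, where
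\[
T_k=\sum_{m=1}^M\frac{(-1)^{m-1}}{m!}\Lambda_k^{\circ m}
=\frac1n\sum_{\alpha\in\cI}\Big(-\frac1n\Big)^{|\alpha|-1}\frac{b_\alpha\,(\xi^\alpha)^k}{1-1/\xi^\alpha}\,w^\alpha(w^\alpha)^\top .
\]
The bound also holds for $k=0$ and $k=-1$, with $B_0=I$ and $B_{-1}=0$, since all matrices involved then have norm $O(1)$. Finally, $\At=\sum_k\theta_k(B_k-B_{k-1})$, while $\sum_k\theta_k(T_k-T_{k-1})$ is the sum in (i). The triangle inequality proves (i).

\textbf{Proof of (ii).} Ostrowski's theorem \cite[Theorem 4.5.9]{HJ} states the following. If $X$ is symmetric and $S$ is invertible, then the $l$-th largest eigenvalue of $SXS^\top$ is that of $X$ times a number between the extreme eigenvalues of $S^\top S$.

Let the columns of $S$ be the vectors $\sqrt{b_\alpha/n}\,w^\alpha$, followed by an orthonormal basis of their orthogonal complement. Let $X$ be diagonal, with the entries $\omega_\alpha$ followed by zeros. Then $SXS^\top$ is the sum in (i). By Lemma~\ref{lem:limit}(b,c), w.h.p.\ the spectrum of $S^\top S$ lies in $[1/C,C]$. Part (i) and Weyl's inequality finish the proof.

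\textbf{Proof of (iii).} If $d^r\le n^{2/3}$ and $|\alpha|\ge2$, then
\[
|\omega_\alpha|\le\sum_k|\theta_k|\,d^{2k}/n\le\sum_k|\theta_k|\,d^{k/2}\le\eta .
\]
Whenever $|\omega_\alpha|\le\eta$ for all $|\alpha|\ge2$, part (i) gives
\[
\At=\frac1n\sum_{i\le s}\vartheta(\xi_i)\,w_iw_i^\top+Y,\qquad\|Y\|=O(\eta).
\]
So all but $s$ eigenvalues are $O(\eta)$. By Lemma~\ref{lem:limit}, the vectors $w_i/\|w_i\|$ have Gram matrix $I+o(1)$, and $\|w_i\|^2/n\to1/(1-d/\xi_i^2)$. If $\eta=o(\min_i|\vartheta(\xi_i)|)$, the theorems of Ostrowski and Weyl give the stated eigenvalues.

Let $\Pi$ project on the span of the $w_i$. Each of the $s$ leading eigenpairs satisfies $\lambda(I-\Pi)\phi=(I-\Pi)Y\phi$, so $\|(I-\Pi)\phi\|=o(1)$. The projection on the span of these $s$ eigenvectors is therefore $\Pi+o(1)$. The last claim follows from $\frac1n\sum_uf_i(u)w_j(u)\to\mathbf 1_{i=j}$. For $s=2$, the same limit shows that the unit vector in this span orthogonal to the all-ones vector is $\pm w_2/\|w_2\|+o(1)$, as used in Section~\ref{sec:sat}.\qed

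\subsection{Counting Sequences of Paths}

Call a sequence of paths \emph{linked} if each path after the first shares a vertex with an earlier one. Its union $\Gamma$ is connected. The \emph{cycle rank} of $\Gamma$ is $|E(\Gamma)|-|V(\Gamma)|+1$.

\begin{lemma}\label{lem:count}
Let $L,k\ge1$ and $Lk\le\log^3n$. Consider the linked sequences of $L$ paths, each with at most $k$ edges, whose union $\Gamma$ has cycle rank $x$ and at most $e$ edges. The sum of $p_\Gamma$ over these sequences is at most
\[
2n\,d^e\,(C_0/n)^x\,(Lk+1)^{8L(x+1)} .
\]
\end{lemma}

\begin{proof}
We first count the sequences up to renaming of vertices. Cut each path at its first vertex that lies on an earlier path, and cut the first path at its start. Traverse the two halves of each path away from the cut, in a fixed order. This gives $2L$ paths, each starting at a vertex already seen. Number the vertices in order of discovery. The edges that discover a vertex form a spanning tree of $\Gamma$, and there are $x$ other edges.

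A half uses each non-tree edge at most once. These edges therefore split it into at most $x+1$ stretches in the tree, each starting at a vertex already seen. Once a stretch discovers a vertex, all its later steps discover vertices too, because the only tree edge back to a known vertex is the one just used. A stretch is thus determined by its first vertex, its last previously seen vertex, and its number of new vertices. Each of these takes at most $Lk+1$ values. The number of sequences up to renaming is at most
\[
\big[(x+1)(Lk+1)^{3(x+1)}\big]^{2L}\le(Lk+1)^{8L(x+1)} .
\]

Now sum $p_\Gamma$ over the names of the vertices. The first vertex contributes $n$, each tree edge at most $\hat d$, and each other edge at most $C_0/n$. Apply \eqref{eq:dhat}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:limit}}

\textbf{Part (a).} For even $m$ and a random vector $y$, write $\|y\|_{(m)}=(\E\frac1n\sum_uy(u)^m)^{1/m}$. The quantity $\E\sum_uy_{i,t}(u)^m$ is a sum over $m$ paths of length $t$ with a common start. A term vanishes unless every edge is used at least twice, and then the union has at most $mt/2$ edges. Summing Lemma~\ref{lem:count} over $x$ gives
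\begin{equation}\label{eq:mom}
\|y_{i,t}\|_{(m)}\le C_m(t+1)^8d^{t/2}\qquad(i\le q,\ 0\le t\le R),
\end{equation}
the case $t=0$ being trivial. Since $|\xi_i|>\sqrt d$ for $i\le s$, this proves (a). It also shows that the truncation $w_i^{(L)}=\sum_{t\le L}\xi_i^{-t}y_{i,t}$ satisfies
\begin{equation}\label{eq:trunc}
\lim_{L\to\infty}\limsup_{n\to\infty}\|w_i-w_i^{(L)}\|_{(2)}=0 .
\end{equation}

\textbf{The martingales.} Given generation $L-1$, the label counts in generation $L$ are independent Poisson variables. Their unconditional means are $d^L\pi_b$. Since $\sum_bQ_{ab}\pi_bf_i(b)=\xi_if_i(a)$, each $W_i^{(L)}$ is a martingale. The $L$-th increments for $i$ and $j$ have covariance $\mathbf 1_{i=j}(d/\xi_i^2)^L$. This gives the $L^2$ convergence and the two formulas in (c).

\textbf{Part (b).} Fix $L$, and let
\[
z_i(u)=\xi_i^{-L}\sum_{P\text{ from }u,\ |P|=L}A_P\,f_i(\text{end of }P).
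\]
Write each $A_e$ as $(A_e-p_e)+p_e$, expand, and group terms by the positions of the centered factors. Suppose these positions form an initial segment of length $t$, ending at a vertex $v$. Summing over the rest of the path gives the deterministic coefficient $\xi_i^{-t}f_i(v)+o(1)$, uniformly in the segment. By orthogonality, the group equals $\xi_i^{-t}y_{i,t}(u)+o(1)$ in $L^2$.

In any other group, the centered edges include $j\ge1$ maximal segments that avoid $u$. Each centered edge set then has coefficient $O(n^{-j})$, and the sum of $p_H$ over these edge sets $H$ is $O(n^j)$. So the group has second moment $O(n^{-j})$. We conclude that $\|z_i-w_i^{(L)}\|_{(2)}\to0$.

The value $z_i(u)$ is a function of the labelled ball of radius $L$ around $u$. On the tree, the same function is $W_i^{(L)}$. We now use local convergence in probability of the block model \cite[Chapter 3]{Hof}: the fraction of nodes whose labelled ball of radius $L$ has a given isomorphism type converges in probability to the probability of that type in the tree. This gives weak convergence of the empirical law of $(\sigma_u,(w_i^{(L)}(u))_i)$. Letting $L\to\infty$ and using \eqref{eq:trunc} gives the weak convergence in (b). By (a), Fatou's lemma and truncation, the limit has all moments, and the mixed moments converge in probability.

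\textbf{Positive definiteness.} We show that no nonzero polynomial vanishes on the support of $W=(W_1,\dots,W_s)$. Let $\mathcal S_a$ be its support given $\sigma_o=a$, and let $\Xi=\operatorname{diag}(\xi_1,\dots,\xi_s)$. The vector $W$ is $\Xi^{-1}$ times the sum of the corresponding vectors of the children of the root. Given $\sigma_o=a$, it is therefore compound Poisson. So $\mathcal S_a$ contains $0$, is closed under addition, and contains $\Xi^{-1}\mathcal S_b$ whenever $Q_{ab}>0$.

If $Q^t$ has positive entries, it follows that $\mathcal S_a\supseteq\Xi^{-t}\mathcal S_b$ for every $b$. The linear span of $\mathcal S_b$ contains the conditional mean $(f_i(b))_{i\le s}$, and these means span $\R^s$. Hence $\mathcal S_a$ contains a basis of $\R^s$ and all its nonnegative integer combinations. A polynomial that vanishes on such a grid is zero.\qed

\subsection{Proof of Lemma~\ref{lem:frob}}

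Call $(\E\|X\|_F^2)^{1/2}$ the \emph{size} of a random matrix $X$. It is a norm. For $1\le\ell\le R$, let $X_\ell$ have zero diagonal and entries $\sum_P(A_P-\uA_P)$, where the sum is over paths from $u$ to $v$ with exactly $\ell$ edges. We claim that
\begin{equation}\label{eq:claim}
X_\ell-\frac1n\sum_{i\le s}\xi_i^\ell\,w_iw_i^\top\quad\text{has size}\ \lesssim d^{\ell/2}.
\end{equation}
The lemma follows by summing over $\ell\le k$. Indeed, $\sum_{\ell=1}^k\xi_i^\ell=(\xi_i^k-1)/(1-1/\xi_i)$, and $w_iw_i^\top/n$ has size $O(1)$ by Lemma~\ref{lem:limit}(a).

Expand $A_P$ as in the previous proof, and let $U\subsetneq[\ell]$ be the set of positions that carry a centered factor. The other positions carry $p_e$, and they form $j\ge1$ maximal runs. Steps 1--3 below produce errors of size $\lesssim d^\ell n^{-1/2}$. This is acceptable, since $d^\ell\le n$.

\textbf{Step 1: several runs.} Fix $u\ne v$ and $U$ with $j\ge2$. The centered edges form a tuple of $j+1$ disjoint paths. The first starts at $u$, the last ends at $v$, and the $j-1$ others have positive length. Summing over the interior vertices of the runs gives each tuple a deterministic coefficient between $0$ and $2d^{\ell-|U|}(C_0/n)^j$. A given edge set arises from at most $2^{j-1}(j-1)!\le(2\ell)^{j-1}$ tuples. The sum over tuples of the product of their edge probabilities is at most $2n^{j-1}d^{|U|}$.

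By orthogonality and Cauchy--Schwarz, the contribution of $U$ to $X_\ell(u,v)$ has second moment at most
\[
8C_0^2\,d^{2\ell}n^{-2}\,\big(2\ell C_0^2/n\big)^{j-1}.
\]
There are at most $(\ell+1)^{2j}$ sets $U$ with $j$ runs. So all terms with $j\ge2$ together have $L^2$ norm $\lesssim d^\ell n^{-3/2}$ in each entry, and size $\lesssim d^\ell n^{-1/2}$.

\textbf{Step 2: one run.} Now the centered edges form disjoint paths $P$ from $u$ to some $u'$ and $P'$ from $v$ to some $v'$. Let their lengths be $t$ and $t'$, and let $h=\ell-t-t'\ge1$. The coefficient of $\uA_P\uA_{P'}$ is the sum of $p_{P''}$ over the paths $P''$ of length $h$ from $u'$ to $v'$ whose interior avoids $P\cup P'$.

Fix the labels of the interior vertices. A vertex with label $a$ can then be chosen in $\pi_an(1+O(n^{-1/2}\log n))$ ways. Summing over the labels, the coefficient is
\[
\frac1n\sum_{i\le q}\xi_i^h\,f_i(u')f_i(v')+O\big(d^hn^{-3/2}\log^2n\big).
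\]
Distinct disjoint pairs $(P,P')$ have distinct edge sets. By orthogonality, the error term contributes $\lesssim d^{h+(t+t')/2}n^{-3/2}$ to the $L^2$ norm of each entry. Its size is therefore $\lesssim d^\ell n^{-1/2}$.

\textbf{Step 3: intersecting pairs.} Fix $i$, $t$ and $t'$. The sum of $\uA_P\uA_{P'}f_i(u')f_i(v')$ over disjoint pairs is $y_{i,t}(u)y_{i,t'}(v)-Y(u,v)$, where $Y(u,v)$ is the same sum over pairs that share a vertex. This includes $u=v$, where no pair is disjoint.

The quantity $\E\|Y\|_F^2$ is a sum over linked sequences of four paths. In a nonzero term every edge is used at least twice, so the union has at most $t+t'$ edges. Lemma~\ref{lem:count} gives $\E\|Y\|_F^2\lesssim nd^{t+t'}$. Hence $\xi_i^hY/n$ has size $\lesssim d^\ell n^{-1/2}$.

There are $O(\log^2n)$ triples $(i,t,t')$. We have shown that, up to an error of size $\lesssim d^{\ell/2}$, the matrix $X_\ell$ equals
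\begin{equation}\label{eq:main-terms}
\frac1n\sum_{i\le q}\ \sum_{t+t'<\ell}\xi_i^{\ell-t-t'}\,y_{i,t}\,y_{i,t'}^\top .
\end{equation}

\textbf{Step 4: completing the sum.} By \eqref{eq:mom} with $m=4$, the term indexed by $(i,t,t')$ has size $\lesssim|\xi_i|^hd^{(t+t')/2}$, where $h=\ell-t-t'$. This is $\lesssim d^{\ell/2}$ whenever $|\xi_i|^h\le d^{h/2}$. That inequality holds when $i>s$ and $h\ge1$, and also when $i\le s$ and $h\le0$. We may therefore delete from \eqref{eq:main-terms} the terms with $i>s$, and add those with $i\le s$, $t+t'\ge\ell$ and $t,t'\le R$. The result is $\frac1n\sum_{i\le s}\xi_i^\ell w_iw_i^\top$, which proves \eqref{eq:claim}.\qed

\subsection{Proof of Lemma~\ref{lem:few}}

Fix $k\ge1$. For a graph $H$, which may be empty or have isolated vertices, define
\[
\Phi(H)=|E(H)|+k\big(|V(H)|-|E(H)|\big).
\]
Then $\Phi(H\cup H')+\Phi(H\cap H')=\Phi(H)+\Phi(H')$. If $P$ is a path and $P\cap H$ has $j$ components, it follows that
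\begin{equation}\label{eq:incr}
\Phi(H\cup P)-\Phi(H)=|E(P)\setminus E(H)|-k(j-1).
\end{equation}
Let $P\in\cP_k(u,v)$. The increment \eqref{eq:incr} is at most $2k$ in every case, at most $k$ if $P$ meets $H$, and at most $-k$ if $j\ge3$. It is at most $0$ if $H$ contains $u$ and $v$, because then either $P\subseteq H$ or $j\ge2$.

Now let $H$ be a union of paths in $\cP_k(u,v)$, and let $S\subseteq H$. Adding the paths one at a time, beginning with one that meets $S$ if $S$ is nonempty, gives
\begin{equation}\label{eq:three}
\Phi(H)-\Phi(S)\le
\begin{cases}
2k&\text{always},\\
k&\text{if }S\neq\emptyset,\\
0&\text{if }u,v\in S.
\end{cases}
\end{equation}
Suppose $H$ has cycle rank $x$. Taking $S=\emptyset$ shows that $H$ has at most $k(x+1)$ edges. Also, $H$ contains at most $2^x$ paths from $u$ to $v$, because their symmetric differences with a fixed one are distinct elements of the cycle space.

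Take $k=R$. A union of $K$ distinct paths in $\cP_R(u,v)$ has $x\ge3/\delta$. By Lemma~\ref{lem:count}, the expected number of such $K$-tuples present in the graph, over all $u$ and $v$, is at most
\[
\sum_{x\ge3/\delta}2n\,d^{R(x+1)}\Big(\frac{C_0}n\Big)^x(KR+1)^{8K(x+1)}
\le2n^2\sum_{x\ge3/\delta}\Big(\frac{C_0(KR+1)^{8K}}{n^\delta}\Big)^{x+1}=o(1).
\]
Markov's inequality completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:trace}}

The key is the following deterministic inequality. Using \eqref{eq:three} twice would bound its left side by $2k$. The improvement to $k$ is what gives the norm $d^{k/2}$ in place of $d^k$.

\begin{lemma}\label{lem:two}
Let $P_0,\dots,P_m\in\cP_k(u,v)$ be distinct, with union $H$. Let $S^-\ni u$ and $S^+\ni v$ be subgraphs of $H$. Suppose that every edge of $P_0$ lies in $S^-\cup S^+\cup P_1\cup\dots\cup P_m$. Then
\[
2\Phi(H)-\Phi(S^-)-\Phi(S^+)\le k .
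\]
\end{lemma}

\begin{proof}
Let $S=S^-\cup S^+$. If $S^-$ and $S^+$ share a vertex, the left side equals
\[
[\Phi(H)-\Phi(S)]+[\Phi(H)-\Phi(S^-\cap S^+)],
\]
which is at most $0+k$ by \eqref{eq:three}.

Assume from now on that they are disjoint, so that no path in $S$ joins $u$ to $v$. For a union $H'$ of one or more of the $P_i$, put
\[
\Psi(H')=\Phi(H')+\Phi(H'\cup S)-\Phi(S).
\]
The quantity to be bounded is $\Psi(H)$. By \eqref{eq:incr}, $\Psi(P_i)\le2k$, and adding a path to $H'$ increases neither $\Phi(H')$ nor $\Phi(H'\cup S)$. Suppose for contradiction that $\Psi(H)>k$. Then $\Psi(H')>k$ for every such $H'$.

\emph{One path.} The graph $P_i\cap S$ has at least two components. Three or more would give $\Psi(P_i)\le2k-k$. So $P_i$ consists of an initial segment in $S$, a \emph{gap} $g_i$, and a final segment in $S$. The gap has at least one edge. Its ends lie in $S$, while its edges and interior vertices do not. By \eqref{eq:incr},
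\[
\Psi(P_i)=|P_i|+|g_i| .
\]

\emph{Two paths.} For $i\ne j$, the graph $P_i\cap P_j$ has at least two components, since the paths are distinct. Three or more would give $\Psi(P_i\cup P_j)\le\Psi(P_i)-k\le k$. So the two paths share exactly an initial segment and a final segment. Their union has cycle rank one, and hence contains no third path from $u$ to $v$.

\emph{The gap of $P_0$.} By hypothesis, every edge of $g_0$ lies on another path. In particular $m\ge1$. Take the longest initial segment and the longest final segment that $P_0$ shares with another path. Together they contain all edges of $g_0$. They do not contain all edges of $P_0$, since $P_0$ would then lie in one other path or in the union of two. So some edge of $P_0$ lies between them, and that edge is not in $g_0$. As $g_0$ is connected, it lies within one of the two segments. Thus $g_0\subseteq P_j$ for some $j\ge1$.

The edges of $g_0$ are outside $S$, so $g_0\subseteq g_j$. The ends of $g_0$ are in $S$, so $g_0=g_j$. It follows that $P_0\subseteq P_j\cup S$, and that $P_0$ has at most $|P_0|-|g_0|$ edges outside $P_j$. By \eqref{eq:incr},
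\[
\Psi(P_j\cup P_0)\le\big(|P_j|+|g_0|\big)+\big(|P_0|-|g_0|\big)-k\le k,
\]
a contradiction.
\end{proof}

Fix $m$, let $t=\lfloor c_0\log n/\log\log n\rfloor$, and let $L=2t(m+1)$. Choose the constant $c_0>0$ so small that $(LR+1)^{8L}\le n^{\delta/2}$.

Expand $\E\operatorname{tr}Z_{k,m}^{2t}$. A term consists of vertices $u_1,\dots,u_{2t}$, with $u_{2t+1}=u_1$, and for each $i$ of distinct paths $P_{i,0},\dots,P_{i,m}\in\cP_k(u_i,u_{i+1})$. These form a linked sequence of $L$ paths. Let $H_i=\bigcup_jP_{i,j}$ and $\Gamma=\bigcup_iH_i$. The term is at most $p_\Gamma$ in absolute value. It vanishes unless every edge of every $P_{i,0}$ lies on another path of the sequence.

Consider a nonzero term, and put
\[
S_i^-=H_i\cap\bigcup_{j<i}H_j,\qquad S_i^+=H_i\cap\bigcup_{j>i}H_j .
\]
Building $\Gamma$ once in increasing order of $i$ and once in decreasing order gives
\[
2\Phi(\Gamma)=\sum_{i=1}^{2t}\big[2\Phi(H_i)-\Phi(S_i^-)-\Phi(S_i^+)\big].
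\]
For $1<i<2t$ we have $u_i\in S_i^-$ and $u_{i+1}\in S_i^+$, so Lemma~\ref{lem:two} bounds the summand by $k$. For $i=1$ and $i=2t$, one of the two subgraphs is nonempty, so \eqref{eq:three} bounds the summand by $3k$. Therefore $\Phi(\Gamma)\le k(t+2)$. If $\Gamma$ has cycle rank $x$, this says that
\[
|E(\Gamma)|\le k(t+1+x).
\]
By Lemma~\ref{lem:count} and the bound $d^k\le n^{1-\delta}$,
\[
\E\operatorname{tr}Z_{k,m}^{2t}\le\sum_{x\ge0}2n\,d^{k(t+1+x)}\Big(\frac{C_0}n\Big)^xn^{\delta(x+1)/2}
\le2n^{2-\delta/2}d^{kt}\sum_{x\ge0}\big(C_0n^{-\delta/2}\big)^x\le n^2d^{kt}.
\]
Since $Z_{k,m}$ is symmetric, Markov's inequality gives
\[
\mathbb P\big(\|Z_{k,m}\|>n^{2/t}d^{k/2}\big)\le n^{-2}.
\]
Finally, $n^{2/t}=(\log n)^{O(1)}$, and a union bound over $k\le R$ completes the proof.\qed

\end{document}
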